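# Asymptotically Sharp Order Bounds for Tame Time-Invariant Distributed Observers with Smooth Estimates Under Denial-of-Service Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how many states a distributed observer needs to keep its estimate of an exosystem $\dot v=Sv$, $v\in\mathbb R^q$, $n$ times continuously differentiable under denial-of-service attacks. The observers considered are time-invariant, continuous between attack switchings, and tame (definable in an o-minimal structure). They must compute the $n$ derivatives, be ultimately bounded, and converge from every initial condition. With $\kappa=\dim\ker S$, it is shown by a degree argument that every agent needs at least $(n+1)\kappa$ states. For neutrally stable exosystems, undirected graphs reachable from the exosystem, and attacks of limited duration, a fixed-time observer with $(n+1)\kappa+3(q-\kappa)$ states is then constructed. In this setting the least order grows with $n$ at the exact rate $\kappa$, and $3q$ states give an infinitely differentiable estimate when $S$ is nonsingular. Finally, an example shows that a recently proposed chain of fractional-power filters can fail to give a twice differentiable estimate.

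**Index Terms**—Distributed observers, fixed-time estimation, denial-of-service attacks, minimal order, Brouwer degree.

## I. Introduction

In cooperative output regulation (COR) of multi-agent systems (MASs), the agents track or reject signals produced by an exosystem that only some of them can measure. A standard solution equips each agent with a distributed observer of the exosystem state [1].

Denial-of-service (DoS) attacks [2] interrupt the links on which such an observer relies, so the derivative of a first-order observer can jump when an attack starts or ends. This matters for uncertain nonlinear agents of order $n$, because adaptive backstepping uses $n$ derivatives of its reference [3]. Zhang, Deng and Feng [4] restored these derivatives with a chain of first-order linear filters, whose errors decay exponentially.

Fixed-time convergence [5] under DoS attacks has been studied more recently. Cao, Liu, Ye, Zhang and Feng [6] proposed a chain of $n$ fractional-power filters, giving $(n+1)q$ observer states per agent, and based a practical fixed-time COR design on it. General directed graphs are treated in [7] for linear agents, for which no smoothing is needed. In the chain designs, each further derivative costs a further filter. To the best of my knowledge, it has not been determined whether a nonlinear observer must pay this cost.

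This paper determines the cost up to an additive term independent of $n$, for the class of observers in Definition 2 below. The classical fact that relative degree cannot exceed dimension [8, Remark 2] does not settle the matter. It concerns smooth systems that have a finite relative degree. Fixed-time observers are not Lipschitz, and, as will be seen, the received data can steer their output without appearing in any of its derivatives.

There are three results, stated in terms of $\kappa=\dim\ker S$.

1. Every tame, continuous, time-invariant observer that is ultimately bounded, converges globally and supplies $n$ continuous derivatives has at least $(n+1)\kappa$ states at every agent (Theorem 1). This holds for any architecture and any graph.
2. Under the three standing assumptions of [6], $(n+1)\kappa+3(q-\kappa)$ states suffice, with fixed-time convergence (Theorem 2). Thus the count $(n+1)q$ cannot be improved for constant signals, whereas its dependence on $n$ disappears for sinusoids.
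3. The chain in [6] does not have the smoothness asserted there. For $n\ge3$ the resulting closed loop can escape in finite time (Proposition 1). The observer of Theorem 2 does have that smoothness.

The lower bound follows the tradition of topological obstructions in [9], [10], and handles nonsmooth maps through the triangulations of Ohmoto and Shiota [11] and Pawłucki [12]. The construction uses flat pulses. Such pulses underlie Rubel's universal differential equation [13], and blending successive estimates on a sampling schedule is a known way to smooth them [14]. The new point in the construction is that the blending is done by a continuous time-invariant system, from every initial state and at every signal amplitude, including zero.

*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $s_+=\max\{s,0\}$, and $\iota=\sqrt{-1}$. The vectors $e_1,\dots,e_n$ form the standard basis of $\mathbb R^n$. The Jacobian of $g$ is $Dg$, and $\deg(f,U)$ is the Brouwer degree of $f$ on $U$ at the value $0$.

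## II. Preliminaries and Problem Formulation

### A. Graph Theory

The agents are nodes $1,\dots,N$, and the exosystem is node $0$. Set $a_{ij}=1$ if agent $i$ receives data from node $j\ne i$, and $a_{ij}=0$ otherwise. Edges between agents are undirected.

### B. DoS Attacks

Set $\sigma_{ij}(t)=0$ while the edge from $j$ to $i$ is blocked, and $\sigma_{ij}(t)=1$ otherwise, with $\sigma_{ij}=\sigma_{ji}$ for $i,j\ge1$. These signals are right-continuous and switch finitely often on bounded intervals. Let $|\Psi_D(0,t)|$ be the total time in $[0,t]$ during which at least one edge is blocked.

### C. Useful Definitions and Lemmas

**Definition 1.** Fix an o-minimal expansion of the real field that contains the exponential function, for example $\mathbb R_{\exp}$ [15]. A set or map is *tame* if it is definable in this structure.

Polynomials, real powers, absolute values, signs, saturations, exponentials and logarithms are tame. Tameness is preserved by composition, differentiation, finite case distinctions and any other first-order definition. The sine function on the whole real line is not tame.

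**Lemma 1** [16]. The following statements hold.

(i) A tame family of nonempty sets has a tame selection.

(ii) Given finitely many tame subsets of $\mathbb R^d$ and tame maps on them, there is a finite cylindrical cell decomposition of $\mathbb R^d$ such that each set is a union of cells and each map is $C^1$ on the cells of its domain.

(iii) The sets in a tame family have a uniformly bounded number of connected components.

(iv) If $m<d$, the image of a tame map $\mathbb R^m\to\mathbb R^d$ has empty interior.

**Lemma 2** [12]. Let $H$ be a continuous tame map on a compact tame set $X\subset\mathbb R^M$. There are a compact polyhedron $K\subset\mathbb R^M$ and a tame homeomorphism $\psi:K\to X$ such that $\psi$ and $H\circ\psi$ have tame $C^1$ extensions to a neighborhood of $K$.

**Lemma 3** [17, Ch. II, Thm. 3.2]. Let $F$ be continuous, and let all maximal solutions of $\dot z=F(z,w)$ with constant $w$ exist on $[0,\infty)$. Let bounded Lipschitz maps $F_l$, with flows $\Phi^l_t(z,w)$, converge to $F$ uniformly on compact sets. If $(z_l,w_l)\to(z,w)$, then a subsequence of the curves $t\mapsto\Phi^l_t(z_l,w_l)$ converges locally uniformly on $[0,\infty)$ to a solution of $\dot z=F(z,w)$.

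**Lemma 4.** Let $s\ge0$ be locally absolutely continuous, and let $\dot s\le-\alpha(t)(s^{1/2}+s^{3/2})$ almost everywhere on $\{s>0\}$, with $\alpha\ge0$. Then $s$ is nonincreasing, and $s(t)=0$ whenever $\int_0^t\alpha\ge\pi$.

Indeed, $2\arctan\sqrt s$ lies in $[0,\pi)$ and has derivative at most $-\alpha$ while it is positive.

### D. Problem Formulation

The exosystem is

$$\dot v=Sv,\qquad v\in\mathbb R^q,\qquad \kappa=\dim\ker S. \tag{1}$$

The following assumptions are those of [6].

**Assumption 1.** For given $p_d>1$ and $\nu_d>0$, the attack satisfies $|\Psi_D(0,t)|\le t/p_d+\nu_d$ for all $t\ge0$.

**Assumption 2.** There is a path from node $0$ to every agent.

**Assumption 3.** $S$ is diagonalizable over $\mathbb C$, with its spectrum on the imaginary axis.

A time-invariant distributed observer has the form

$$\dot z_i=F_i^{\sigma_i}(z_i,r_i),\qquad \hat v_i=h_{i0}(z_i),\qquad z_i\in\mathbb R^{m_i}. \tag{2}$$

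Here $\sigma_i=(a_{ij}\sigma_{ij})_j$ lists the working edges into agent $i$, and $r_i=(a_{ij}\sigma_{ij}z_j)_j$, with $z_0=v$, is the received data. The maps $F_i^{\sigma_i}$ and $h_{i0}$ are continuous. The number $m_i$ is the *order* at agent $i$. Solutions need not be unique, and all requirements below apply to every maximal solution.

**Definition 2.** Observer (2) is *$n$-smooth*, where $n\ge1$, if the following hold for all initial conditions and all attacks satisfying Assumption 1.

(a) Solutions exist on $[0,\infty)$ and are bounded. When $v=0$ and there is no attack, they are uniformly ultimately bounded: there is $R$ such that, for each $R'$, some $T'>0$ ensures that $\|z(0)\|\le R'$ implies $\|z(t)\|\le R$ for $t\ge T'$. Here $z=(z_1,\dots,z_N)$.

(b) Each $\hat v_i$ is $C^n$ in time, and agent $i$ can compute its derivatives. That is, for fixed continuous maps $h_{ik}^{\sigma_i}$,

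$$\hat v_i^{(k)}=h_{ik}^{\sigma_i}(z_i,r_i),\qquad k=1,\dots,n. \tag{3}$$

(c) $\hat v_i(t)-v(t)\to0$ for every $i$.

The observer is *fixed-time* if $\hat v_i(t)=v(t)$ for all $t\ge t_o$, with $t_o$ independent of the initial conditions and the attack. It is *tame* if the maps in (2) and (3) are tame.

The problem is to find the least $m^*(n,S)$ for which a tame $n$-smooth fixed-time observer exists with all $m_i\le m^*(n,S)$.

## III. Main Results

This section first gives a lower bound on the order. It then constructs an observer that attains the bound up to a term independent of $n$.

### A. Lower Bound on the Observer Order

**Theorem 1.** For any graph and any $S$, every tame $n$-smooth observer (2) satisfies

$$m_i\ge(n+1)\kappa,\qquad i=1,\dots,N. \tag{4}$$

***Proof:*** The proof is given in the Appendix.

**Remark 1.** The proof uses only constant exosystem signals and a single attack, which can be arbitrarily short. It does not use symmetry of the graph, fixed-time convergence, Lyapunov stability, or tameness of $F_i^{\sigma_i}$. Observers with internal limit cycles are therefore covered.

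**Remark 2.** The idea of the proof is as follows. Since an attack may start at any moment, the vector $(\hat v_i,\dots,\hat v_i^{(n)})$ must be a function of $z_i$ alone. Ultimate boundedness forces the attack-free vector field to have nonzero degree. A homotopy carries this degree through the derivatives one at a time, and shows that their components in $\ker S$ fill an open subset of $\mathbb R^{(n+1)\kappa}$.

### B. Distributed Resilient Fixed-Time Observer

By Assumption 3, a linear change of coordinates splits $v$ into $\kappa$ real constant components and $(q-\kappa)/2$ complex components. Each complex component rotates at some frequency $\omega>0$. In these coordinates $S$ is skew-symmetric. For a real vector or complex number $x$, let

$$\varphi(x)=\big(\|x\|^{1/2}+\|x\|^{3/2}\big)\frac{x}{\|x\|},\qquad\varphi(0)=0.$$

The first stage is a rotation-invariant variant of the consensus stage of [6]:

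$$\dot w_i=Sw_i-\mu\sum_{j=0}^Na_{ij}\sigma_{ij}\,\varphi(w_i-w_j),\qquad w_0=v,\quad\mu>0. \tag{5}$$

Each component $w$ of $w_i$ is then filtered separately. The filter output $y$ is the corresponding component of $\hat v_i$.

*Constant components.* These are filtered by $n$ integrators:

$$\dot x_k=x_{k+1}\ \ (k<n),\qquad \dot x_n=\upsilon(x-we_1),\qquad y=x_1. \tag{6}$$

The feedback $\upsilon$ comes from the implicit Lyapunov function method of [18]. A proof is included to verify tameness and boundedness.

**Lemma 5.** There is a continuous tame $\upsilon$ such that the solutions of (6) are bounded whenever $w$ is bounded and Lipschitz. If in addition $w$ is constant for $t\ge t_1$, then $x=we_1$ for $t\ge t_1+1$.

***Proof:*** Let $J$ be the upper shift matrix and $Q=\operatorname{diag}(0,\dots,n-1)$. Choose a row $\ell$ and $P>0$ such that $\Lambda=J+e_n\ell$ satisfies $P\Lambda+\Lambda^TP\le-3P$. Choose $\alpha\in(0,1/n)$ with $\alpha|\zeta^TPQ\zeta|\le\frac12\zeta^TP\zeta$ for all $\zeta$. For $\tilde x\ne0$ and $V>0$, put

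$$L(V)=\frac{\pi}{2\alpha}(V^\alpha+V^{-\alpha}),\qquad \zeta=V^{-1}L(V)^{-Q}\tilde x .$$

Then $V\partial_V\zeta=-(I+\theta Q)\zeta$, where $\theta=VL'/L\in(-\alpha,\alpha)$. Hence $V\partial_V\ln(\zeta^TP\zeta)\in[-3,-1]$, and the equation $\zeta^TP\zeta=1$ defines a unique tame $C^1$ function $V(\tilde x)$.

Up to positive constant factors, $\|\tilde x\|$ lies between $V$ and $VL^{n-1}$. So $V\to0$ as $\tilde x\to0$, and $V\to\infty$ as $\|\tilde x\|\to\infty$. Set $\upsilon(\tilde x)=VL^n\ell\zeta$ and $V(0)=\upsilon(0)=0$. This map is continuous because $n\alpha<1$.

Along (6), with $\tilde x=x-we_1\ne0$, differentiating $\zeta^TP\zeta=1$ gives

$$\dot V=\frac{VL\,\zeta^TP\Lambda\zeta-\dot w\,\zeta^TPe_1}{1+\theta\,\zeta^TPQ\zeta}\le-VL(V)+2\sqrt{P_{11}}\,|\dot w| .$$

Both claims follow, since $VL(V)\to\infty$ as $V\to\infty$ and $\int_0^\infty dV/(VL(V))=1$. ∎

*Sinusoidal components.* For a complex component $w$ of frequency $\omega$, the filter has two states $d_+,d_-\in\mathbb C$. Let $\rho=|w|^2$. Its derivative $\dot\rho=2\operatorname{Re}(\bar w\dot w)$ is available from the right-hand side of (5). Define

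$$\xi_\pm=\frac{d_\pm}{\max\{|d_\pm|,\rho\}},\qquad \chi_\pm=1-|\xi_\pm|+\Big(\mp\operatorname{Re}\xi_\pm-\frac12\Big)_+\ge0,$$

with $\xi_\pm=0$ when $d_\pm=w=0$. The filter is

$$\dot d_\pm=\iota\omega d_\pm+\dot\rho\,\xi_\pm-20\,\omega\,\chi_\pm\,\varphi\big(d_\pm-(1+|w|)w\big), \tag{7}$$

$$y=\sum_\pm\big(|d_\pm|-\rho\big)_+\,\beta(\pm\cos\vartheta_\pm)\,e^{\iota\vartheta_\pm},\qquad\vartheta_\pm=\arg d_\pm . \tag{8}$$

A summand with $d_\pm=0$ is zero. The weight is

$$\beta(s)=\frac{\Theta(\frac12+s)}{\Theta(\frac12+s)+\Theta(\frac12-s)},$$

where $\Theta(s)=e^{-1/s}$ for $s>0$ and $\Theta(s)=0$ otherwise. Thus $\beta$ is tame and $C^\infty$, vanishes on $(-\infty,-\frac12]$, and satisfies $\beta(s)+\beta(-s)=1$.

Each of $d_+$ and $d_-$ is corrected only while it contributes nothing to $y$, and the rotation of the signal makes the two take turns. The disc $|d_\pm|\le\rho$, which is hidden from the output, allows this gating to be continuous at $d_\pm=0$.

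**Theorem 2.** Under Assumptions 1–3, (5)–(8) is a tame $n$-smooth fixed-time observer of order $(n+1)\kappa+3(q-\kappa)$. Its settling time is at most

$$t_o=t_1+\max\Big\{1,\frac{8\pi}{\omega_{\min}}\Big\},\qquad t_1=\frac{p_d}{p_d-1}\Big(\nu_d+\frac{\pi N^3}{\mu}\Big), \tag{9}$$

where $\omega_{\min}$ is the least positive frequency of $S$, and $\omega_{\min}=\infty$ if $S=0$. If $S$ is nonsingular, the observer does not depend on $n$ and every $\hat v_i$ is $C^\infty$.

***Proof:*** The order is $q+n\kappa+2(q-\kappa)$, as claimed, and all maps in (5)–(8) are tame. The bounded functions $\xi_\pm$ and $\chi_\pm$ are continuous except at $d_\pm=w=0$. There the factors multiplying them in (7) vanish, so the vector field is continuous. The rest of the proof has four steps. In Steps 2–4 only $d=d_+$ is treated, with subscripts omitted, since $d_-$ is symmetric. Write $d^*=(1+|w|)w$.

*Step 1 (consensus stage).* Define $s\ge0$ by $N^3s^2=\sum_i\|w_i-v\|^2$. Since $S$ is skew-symmetric and $\varphi$ is odd,

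$$N^3s\dot s=-\mu\sum\big(\|w_i-w_j\|^{3/2}+\|w_i-w_j\|^{5/2}\big),$$

where each working edge is counted once. Thus $s$ never increases, and all $w_i$ and $\dot w_i$ are bounded.

Some agent has $\|w_i-v\|\ge Ns$. A path from node $0$ to it has at most $N$ edges, so the difference across one of them has norm at least $s$. At attack-free times, therefore, $\dot s\le-\mu N^{-3}(s^{1/2}+s^{3/2})$. By Assumption 1, the attack-free time in $[0,t_1]$ is at least $\pi N^3/\mu$. Lemma 4 gives $w_i=v$ for $t\ge t_1$.

By Lemma 5, the filters (6) are bounded, and they are exact for $t\ge t_1+1$. Their first $n$ output derivatives are $x_2,\dots,x_n$ and $\upsilon(x-we_1)$. These are continuous tame functions of the agent's state.

*Step 2 (boundedness).* If $|d|-\rho>|w|$, then $|d|>|d^*|$ and $\xi=d/|d|$. In this case (7) gives

$$\frac{\mathrm d}{\mathrm dt}(|d|-\rho)=-20\,\omega\chi\operatorname{Re}\big(\bar\xi\,\varphi(d-d^*)\big)\le0 .$$

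Hence $|d|-\rho\le\max\{|d(0)|,\sup_t|w(t)|\}$, and $d$ is bounded.

*Step 3 (smoothness).* Let $b(\vartheta)=\beta(\cos\vartheta)e^{\iota\vartheta}$ and

$$p_k=(|d|-\rho)_+\,\omega^k\,b^{(k)}(\vartheta),\qquad k\ge0 .$$

Each $p_k$ is a continuous function of $(d,w)$. It is tame because it involves $\vartheta$ only through $d/|d|$. It suffices to show that $\dot p_k=p_{k+1}$ at all times.

On the open set $O=\{|d|>\rho,\ \cos\vartheta>-\frac12\}$ one has $\chi=0$ and $\xi=d/|d|$. By (7), $|d|-\rho$ is locally constant there and $\dot\vartheta=\omega$, whatever the attack does. So $\dot p_k=p_{k+1}$ while the state is in $O$.

Outside $O$, all $p_k$ vanish. Let the state be outside $O$ at time $t'$, and consider a nearby time $t$. If the state at $t$ is outside $O$, then $p_k(t)=0$. Otherwise, integrate $\dot p_k=p_{k+1}$ from the time closest to $t$, between $t'$ and $t$, at which the state is outside $O$. In both cases

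$$|p_k(t)|\le|t-t'|\sup_{|t''-t'|\le|t-t'|}|p_{k+1}(t'')|=o(|t-t'|).$$

Thus $\dot p_k(t')=0=p_{k+1}(t')$. The output (8) is therefore $C^\infty$, and its derivatives have the form (3).

*Step 4 (fixed-time convergence).* For $t\ge t_1$, both $\rho$ and $\tilde d^*=e^{-\iota\omega t}d^*$ are constant. The variable $\tilde d=e^{-\iota\omega t}d$ satisfies

$$\dot{\tilde d}=-20\,\omega\chi\,\varphi(\tilde d-\tilde d^*),$$

so it moves monotonically along a segment toward $\tilde d^*$. One can therefore write $\tilde d=|\tilde d|e^{\iota\varsigma(t)}$, where $\varsigma$ is monotone and has total variation at most $\pi$. If the segment meets $0$, take $\varsigma$ piecewise constant with at most one jump, of size $\pi$.

Divide $[t_1,t_1+8\pi/\omega]$ into four periods. On one of them, $|\varsigma-\varsigma_0|\le\pi/8$ for a constant $\varsigma_0$. Within that period, $\omega t+\varsigma_0$ is within $\pi/8$ of $\pi$, modulo $2\pi$, for a total time $\pi/(4\omega)$. At those times $-\operatorname{Re}\xi\ge|\xi|/\sqrt2$, so

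$$\chi\ge1-|\xi|+\frac{|\xi|}{\sqrt2}-\frac12\ge\frac1{\sqrt2}-\frac12>\frac15 .$$

The integral of $20\,\omega\chi$ over that period is thus at least $\pi$. Lemma 4, applied to $|\tilde d-\tilde d^*|$, gives $d=d^*$ for $t\ge t_1+8\pi/\omega$. Once $d_+=d_-=d^*$, the identities $|d^*|-\rho=|w|$ and $\beta(s)+\beta(-s)=1$ give $y=w$.

Hence $\hat v_i=v$ for $t\ge t_o$. If $v=0$, all observer states vanish for $t\ge t_o$, which completes the verification of (a). ∎

**Corollary 1.** Under Assumptions 1–3,

$$(n+1)\kappa\le m^*(n,S)\le(n+1)\kappa+3(q-\kappa). \tag{10}$$

In particular, $m^*(n,S)/n\to\dim\ker S$ and $m^*(n,0)=(n+1)q$. The least order is bounded in $n$ if and only if $S$ is nonsingular.

**Remark 3.** Bounded order is impossible for linear observers. Write such an observer, without attack, as $\dot z=Az+Bv$, and let $cz$ be a component of $\hat v_i$. By Part I of the Appendix, $cA^kB=0$ for $k<n$, and the rows $c,cA,\dots,cA^n$ involve only $z_i$. If $m_i\le n$, these rows are dependent. Then $cA^kB=0$ for all $k$, which contradicts (c). So $m_i\ge n+1$ for every $S$.

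**Remark 4.** Time invariance cannot be dropped from Theorem 1. Given an external clock, a constant component can be multiplied by $e^{\iota t}$, passed through (7)–(8) with $\omega=1$, and recovered as $\operatorname{Re}(e^{-\iota t}y)$. Steps 2–4 then give a $C^\infty$ fixed-time estimate with at most $5q$ states in total. Theorem 1 shows that, for large $n$, no internal oscillator can replace this clock for all initial conditions.

**Remark 5.** The signals $\hat v_i,\dots,\hat v_i^{(n)}$ in Theorem 2 are continuous, bounded, locally computable, and exact after $t_o$. These are the properties that the backstepping design of [6] asks of its observer. The analysis of that controller is not revisited here.

## IV. An Example

This section examines the observer [6, eq. (5)] for $N=q=1$, $S=0$, $v=0$ and no attack. For $n\ge2$, its first two stages are

$$\dot{\hat v}=-\phi(\hat v-\epsilon_1),\qquad\dot\epsilon_1=-\phi(\epsilon_1-\epsilon_2), \tag{11}$$

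where $\phi(s)=\delta_1s+\delta_2s^{a/b}+\delta_3s^{2-a/b}$, the gains are positive, and $a<b$ are positive odd integers. The dynamics of $\epsilon_1,\dots,\epsilon_n$ do not involve $\hat v$.

**Proposition 1.** For every $n\ge2$ and every choice of gains, there is a nonempty open set of initial observer states for which $\ddot{\hat v}(t)\to-\infty$ as $t$ increases to some finite $t^*$. Suppose in addition that $n\ge3$ and that the agent is a chain of $n$ integrators with regulated output $x_1-v$. Then the controller of [6, Thm. 2] gives $x_3(t)\to-\infty$ as $t\uparrow t^*$.

***Proof:*** Start with $\epsilon_1>\dots>\epsilon_n>0$. These inequalities persist on some interval $[0,t']$. On it the $\epsilon_k$ are smooth, and $\phi(\epsilon_1-\epsilon_2)\ge c$ for some $c>0$. Let $e=\hat v-\epsilon_1$, and take $-ct'<e(0)<0$. While $e<0$,

$$\dot e=-\phi(e)+\phi(\epsilon_1-\epsilon_2)\ge c .$$

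So $e$ first reaches $0$ at some $t^*<t'$, and the same holds for all nearby initial states. Since $\phi'(e)\to\infty$ as $e\to0$, one has $\ddot{\hat v}=-\phi'(e)\dot e\to-\infty$.

On $[0,t^*)$ the estimate is smooth. Consider the backstepping errors of [6, eq. (9)], namely $\tilde x_1=x_1-\hat v$ and $\tilde x_s=x_s-\hat v^{(s-1)}-\alpha_{s-1}$. With zero regressors and disturbances, [6, eqs. (19), (22), (24)] show that $\sum_s\tilde x_s^2$ is nonincreasing. The virtual control $\alpha_1$ is a polynomial in $(x_1,\hat v)$, and $\alpha_2$ is a polynomial in $(x_1,x_2,\hat v,\dot{\hat v})$. Hence $x_1$, $x_2$ and $\alpha_2$ are bounded on $[0,t^*)$, and $x_3=\tilde x_3+\ddot{\hat v}+\alpha_2\to-\infty$. ∎

Proposition 1 does not contradict the convergence statement [6, Thm. 1]. It contradicts the smoothness assertion that follows that theorem, and the global boundedness asserted in [6, Thm. 2].

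For comparison, the manipulator example of [6] has $n=3$ and a single sinusoid, so $q=2$ and $\kappa=0$. The chain uses eight states per agent. Theorem 2 gives a $C^\infty$ estimate with six, and the same six serve agents of any order. If one constant component is added to that exosystem, (10) places the least order between $n+1$ and $n+7$.

## V. Conclusions

For tame time-invariant observers under Assumptions 1–3, the order needed for $n$ continuous derivatives under DoS attacks is $(n+1)\dim\ker S$, up to an additive term of at most $3\operatorname{rank}S$. Each constant mode costs one state per derivative, while a sinusoidal mode can be made infinitely smooth with a fixed number of states. The exact additive term for $S\ne0$ remains open. It is also open whether the lower bound holds without tameness, and what the growth rate is for ramps and other unbounded signals.

## Appendix: Proof of Theorem 1

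Fix an agent $i$ and assume $\kappa\ge1$. Part I reduces the theorem to a statement about an image having nonempty interior. Supposing that the interior is empty, Part II selects a suitable point outside the image. Part III shows that this point is nevertheless attained.

***Part I: Reduction to the attack-free system.***

For $k\ge1$, let $h_{ik}(z_i)=h_{ik}^{0}(z_i,0)$ be the map in (3) when all edges are blocked. Take an attack-free solution and a time $t>0$. Blocking all edges on $[t,t+\nu_d)$ respects Assumption 1, and the solution on $[0,t]$ extends to a solution under this attack. Continuity of $\hat v_i^{(k)}$ at $t$ gives

$$\hat v_i^{(k)}(t)=h_{ik}(z_i(t)),\qquad k=0,\dots,n .$$

This identity thus holds along every attack-free solution, including at $t=0$ by continuity.

Identify $\ker S$ with $\mathbb R^\kappa$, and let $\Pi$ be a linear projection onto it. For a constant signal $v=w\in\mathbb R^\kappa$, the attack-free network is a continuous system $\dot z=F(z,w)$ on $\mathbb R^M$, where $M=\sum_jm_j$. The continuous tame maps $H_k(z)=\Pi h_{ik}(z_i)$ satisfy

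$$\frac{\mathrm d}{\mathrm dt}H_k(z(t))=H_{k+1}(z(t)),\qquad k<n, \tag{12}$$

along all solutions. Applying (c) to constant solutions gives

$$F(z,w)=0\ \Longrightarrow\ H_0(z)=w. \tag{13}$$

The map $H=(H_0,\dots,H_n)$ depends only on $z_i\in\mathbb R^{m_i}$. By Lemma 1(iv), it suffices to prove that its image has nonempty interior in $\mathbb R^{(n+1)\kappa}$. Suppose that the interior is empty.

***Part II: Choice of a point outside the image.***

**Lemma 6.** Let $K\subset\mathbb R^M$ be compact and tame. Let $g_0,\dots,g_n$ be tame $C^1$ maps from a neighborhood of $K$ to $\mathbb R^\kappa$, and put $G_k=(g_0,\dots,g_{k-1})$. Suppose that $G_{n+1}(K)$ has empty interior. Then, for any $\varepsilon,\delta>0$, there is $c=(c_0,\dots,c_n)\notin G_{n+1}(K)$ with $\|c_0\|<\varepsilon$ and the following property. For $1\le k\le n$ and every point $u$ of

$$K_k=\{u\in K:\ G_k(u)=(c_0,\dots,c_{k-1})\},$$

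the matrix $DG_k(u)$ has full row rank, and

$$DG_k(u)Y=(c_1,\dots,c_k)\quad\text{for some }Y\text{ with }\|Y\|\le\delta. \tag{14}$$

***Proof:*** Let $d=(n+1)\kappa$, and denote the scalar coordinates of $c$ by $x_1,\dots,x_d$. Let $Z_k\subset\mathbb R^d$ be the tame set of those $c$ for which the property fails at some $u\in K_k$. By Lemma 1(i), such a point can be selected by a tame map $u_k:Z_k\to K$.

Apply Lemma 1(ii) to the maps $u_k$, the sets $Z_k$ and $G_{n+1}(K)$, and the cube $(0,\varepsilon/\sqrt\kappa)^d$. Taking the lowest band inside the cube, one coordinate at a time, gives open cells

$$C_j=\{(x',x_j):\ x'\in C_{j-1},\ 0<x_j<\varepsilon_j(x')\},\qquad j=1,\dots,d,$$

where $C_0$ is a point and each $\varepsilon_j$ is positive and continuous. The cell $C=C_d$ is open, so it is not contained in $G_{n+1}(K)$ and is therefore disjoint from it. It remains to show that $C$ is contained in no $Z_k$, for then any $c\in C$ will do.

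Consider the linear system

$$\dot c_j=c_{j+1}\ \ (j<n),\qquad\dot c_n=0. \tag{15}$$

For every $T_0>0$, some solution of (15) stays in $C$ on $[0,T_0]$. To see this, start with the zero solution and use induction on $j$. Suppose that a solution has $x_l\equiv0$ for $l\ge j$, and $(x_1,\dots,x_{j-1})\in C_{j-1}$ on $[0,T_0]$. Change $x_j(0)$ to a small $\eta>0$. Then $x_j\equiv\eta$, the later coordinates remain zero, and the earlier ones change by $O(\eta)$ on $[0,T_0]$. By compactness, $(x_1,\dots,x_j)\in C_j$ on $[0,T_0]$ when $\eta$ is small enough.

Suppose now that $C\subset Z_k$. Differentiating $G_k(u_k(c))=(c_0,\dots,c_{k-1})$ on $C$ shows that $DG_k(u_k(c))$ has full row rank. So it is (14) that fails at $u_k(c)$. Along a solution $c(t)\in C$ of (15), the curve $u(t)=u_k(c(t))$ satisfies $DG_k(u)\dot u=(c_1,\dots,c_k)$. Hence $\|\dot u\|>\delta$, and the curve has length at least $\delta T_0$ on $[0,T_0]$.

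The solutions of (15) are polynomial in $t$ and $c(0)$, so these curves form a tame family. By Lemma 1(iii), the set on which a given coordinate of $\dot u$ is positive, or is negative, consists of a uniformly bounded number of intervals. On each interval, that coordinate of $u$ varies by at most the diameter of $K$. The length is thus bounded independently of $T_0$ and $c(0)$, a contradiction for large $T_0$. ∎

***Part III: The selected point is attained.***

*Step 1 (degree of the vector field).* This step is the classical index computation for dissipative systems [9]. Let $B\subset\mathbb R^M$ be the open ball of radius $R+2$ about $0$, and take $T'$ from (a) with $R'=R+2$. By (a), $F(\cdot,0)$ has no zero on $\partial B$.

Choose approximations $F_l$ as in Lemma 3. That lemma shows that, for large $l$, $\|\Phi^l_t(z,0)\|\le R+1$ for all $z\in\bar B$ and $t\in[T',2T']$. By iteration, the bound holds for all $t\ge T'$. Thus no point of $\partial B$ is stationary or periodic for this flow.

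The maps $(\Phi_t^l(z,0)-z)/t$, $0<t\le T'$, therefore have no zero on $\partial B$. They connect $F_l(\cdot,0)$ to a map that is linearly homotopic to $-z$ without boundary zeros. Taking $l$ large gives

$$\deg(F(\cdot,0),B)=(-1)^M. \tag{16}$$

Choose $\varepsilon>0$ such that $F\ne0$ on $\partial B\times\bar W$, where $W=\{w:\|w\|<2\varepsilon\}$. Define the compact set

$$E=\big\{(z,w)\in\partial(B\times W):\ \|(1-s)w+sH_0(z)\|\le\varepsilon\ \text{ for some }s\in[0,1]\big\}.$$

A zero of $F$ on $\partial(B\times W)$ has $\|w\|=2\varepsilon$, and $H_0(z)=w$ by (13), so it is not in $E$. Hence $\|F\|\ge\delta_0$ on $E$ for some $\delta_0>0$.

*Step 2 (coordinates in which $H$ is $C^1$).* Apply Lemma 2 to $H$ on the closed ball of radius $R+3$, and put $g_j=H_j\circ\psi$. By invariance of domain, $U=\psi^{-1}(B)$ is open in $\mathbb R^M$, $\bar U$ lies in the interior of $K$, and $\partial U=\psi^{-1}(\partial B)$.

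Let $L_\psi$ be a Lipschitz constant of $\psi$ on $K$, put $\delta=\delta_0/(4L_\psi)$, and take $c$ from Lemma 6. The sets $K_k$ are compact, so there is $\gamma>0$ with

$$\|DG_k(u)^T\lambda\|\ge2\gamma\|\lambda\|\qquad(u\in K_k,\ \lambda\in\mathbb R^{k\kappa},\ 1\le k\le n). \tag{17}$$

Set $\eta=\min\{\delta_0/4,\ \gamma\delta/(1+\delta)\}$.

Since $\psi^{-1}$ need not be differentiable, the vector field is transported through a short time step $\tau$. For $(u,w)\in\bar U\times\bar W$ and $z=\psi(u)$, define

$$f(u,w)=\frac{\psi^{-1}(\Phi^l_\tau(z,w))-u}{\tau},\qquad A(u,w)=\int_0^1DG_n\big(u+s\tau f(u,w)\big)\,ds .$$

If $\tau$ is chosen small and then $l$ large, these maps are well defined and continuous, and on $\bar U\times\bar W$,

$$\Big\|\frac{\Phi_\tau^l(z,w)-z}{\tau}-F(z,w)\Big\|\le\eta,\qquad\|A-DG_n(u)\|\le\eta, \tag{18}$$

$$\|Af-(g_1(u),\dots,g_n(u))\|\le\eta. \tag{19}$$

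Indeed, $\Phi^l_\tau(z,w)-z=O(\tau)$ uniformly in $z$, $w$ and $l$. Uniform continuity of $F$, $\psi^{-1}$ and $DG_n$, together with $F_l\to F$, gives (18). For (19), the $j$th block of $Af$ equals $(H_j(\Phi^l_\tau(z,w))-H_j(z))/\tau$. Along an exact solution, (12) shows that the corresponding quotient is the mean of $H_{j+1}$ over $[0,\tau]$. For small $\tau$, the vector of these means is uniformly within $\eta/2$ of $(H_1(z),\dots,H_n(z))$. With $\tau$ fixed, Lemma 3 and compactness give (19) for all large $l$.

By (18), $\|F\|\le L_\psi\|f\|+\eta$. Consequently,

$$\|f(u,w)\|\le2\delta\ \Longrightarrow\ (\psi(u),w)\notin E. \tag{20}$$

*Step 3 (prescribing the estimate).* By (20) and $\|c_0\|<\varepsilon$, the homotopy $(f,\ (1-s)w+sg_0-c_0)$, $s\in[0,1]$, has no zero on $\partial(U\times W)$. Therefore

$$\begin{aligned}\deg\big((f,g_0-c_0),U\times W\big)&=\deg(f(\cdot,c_0),U)=\deg(\Phi^l_\tau(\cdot,c_0)-\mathrm{id},B)\\&=\deg(F(\cdot,c_0),B)=(-1)^M.\end{aligned} \tag{21}$$

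The second equality is the invariance of the fixed point index under conjugation by a homeomorphism [19]. The third follows from (18), because $\partial B\times\{c_0\}\subset E$. The last follows from (16) and the choice of $W$.

*Step 4 (prescribing the derivatives).* Introduce multipliers $\lambda=(\lambda_0,\dots,\lambda_{n-1})\in\mathbb R^{n\kappa}$. For $s\in[0,n]$, put $s_j=\min\{1,(s-j)_+\}$ and

$$\Xi_s(u,w,\lambda)=\Big(f-A^T\lambda,\ \ g_0-c_0,\ \ \big((1-s_j)\lambda_j+s_j(g_{j+1}-c_{j+1})\big)_{j=0}^{n-1}\Big).$$

Let $\Omega=U\times W\times\{\|\lambda\|<3\delta/\gamma\}$. Consider a zero of $\Xi_s$ in $\bar\Omega$, with $s\in[k-1,k]$ and $1\le k\le n$. The last two blocks give

$$u\in K_k,\qquad\lambda_j=0\ \ (j\ge k),\qquad\lambda_{k-1}^T(g_k-c_k)\le0. \tag{22}$$

The first block gives $f=A^T\lambda$. Since $\eta\le\gamma$, (17) and (18) yield $\|f\|\ge\gamma\|\lambda\|$. Take $Y$ from (14). Using (19), (22), (14) and (18) in turn,

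$$\begin{aligned}\|f\|^2=\lambda^TAf&\le\sum_{j<k}\lambda_j^Tg_{j+1}+\eta\|\lambda\|\le\sum_{j<k}\lambda_j^Tc_{j+1}+\eta\|\lambda\|\\&=\lambda^TDG_n(u)Y+\eta\|\lambda\|\le f^TY+\eta(1+\delta)\|\lambda\|\le2\delta\|f\|.\end{aligned}$$

Thus $\|f\|\le2\delta$ and $\|\lambda\|\le2\delta/\gamma$. If $(u,w)$ were on $\partial(U\times W)$, then $g_0(u)=c_0$ would place $(\psi(u),w)$ in $E$, contrary to (20). Hence $\Xi_s$ has no zero on $\partial\Omega$ for any $s\in[0,n]$.

The last block of $\Xi_0$ is $\lambda$, so (21) gives $\deg(\Xi_0,\Omega)=(-1)^M$. By homotopy invariance, $\Xi_n$ has a zero. At this zero $g_j(u)=c_j$ for $j=0,\dots,n$, which contradicts $c\notin G_{n+1}(K)$. The image of $H$ therefore has nonempty interior, and (4) follows. ∎
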